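# Multi-Target Search on a Finite Travel Budget: An Integral Test for Multi-fidelity Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle samples a multi-fidelity squared exponential Gaussian field to decide which locations of a square floor hold targets. Known guarantees let the distance traveled grow without bound as the search proceeds. We ask whether the search can be carried out with finite total travel, and at what cost in time. Every positive budget turns out to suffice, and an integral test decides exactly which rates are attainable, even by adaptive policies. In particular, the best guarantee on the time to classify all locations whose score is more than $\Delta$ from the threshold is
$$\Delta^{-2-(8+o(1))\ln\ln\ln(1/\Delta)/\ln\ln(1/\Delta)} .$$
The constant $8$ depends on neither the budget nor the hyperparameters. For a number of samples known in advance, we also find the exact variance exponent of every route and of every travel budget.

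## I. Introduction

A searching vehicle spends time on measurements and range on motion. Wei, Tan and Srivastava [1] model target scores by a multi-fidelity Gaussian process (GP) and propose the Expedited Multi-Target Search algorithm. They bound the expected time to classify a location whose score is $\Delta$ from the threshold by $\tilde O(\Delta^{-2})$. They bound the travel for $n$ samples by $O(\sqrt n)$, the worst-case length of a traveling salesperson tour. Near the boundary of a target, $\Delta$ is arbitrarily small, so the travel bound diverges as the map is refined. This raises a question: *can the map be refined forever with finite total travel, and how fast?*

Short tours with a guarantee on posterior variance are studied in [2], [3], [4]. Dutta et al. [3] show that accuracy at a point does not require a sample as close as was claimed in [2], and they recover lower bounds by assuming a finite correlation range. Jakkala et al. [4] treat finite sets of candidate locations. For bandlimited fields, Gröchenig et al. [5] show that sampling trajectories can have arbitrarily low density, and they prove a lower bound once the stability constants are fixed.

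The squared exponential kernel is known to permit prediction far from the data [6], [7]. For example, Karvonen and Oates [7] prove factorial rates for noise-free grids in a small subregion. Noisy extrapolation of analytic functions is analyzed in [8]. Closest to our method, Bos, Levenberg and Ortega-Cerdà [9] identify the optimal prediction variance in polynomial regression with extremal polynomial growth. The effective degree $\ln n/\ln\ln n$ is familiar from entropy estimates [10], and non-pluripolar curves go back to [11]. To our knowledge, none of this work determines the rates attainable along one trajectory of finite length.

Write $\kappa(n)=\ln n/\ln\ln n$. Our contributions are as follows.

- For nondecreasing $R$, finite travel allows all gaps larger than $R(n)^{\kappa(n)}/\sqrt n$ to be resolved, for all large $n$, if and only if $\int^\infty \frac{dn}{n\kappa(n)R(n)}<\infty$ (Theorem 6). This yields the constant $8$ (Corollary 7).
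- On a fixed route $K$, the best maximum variance is $n^{-1}e^{(2V(K)+o(1))\kappa(n)}$, where $V(K)$ is the supremum over the floor of Siciak's extremal function (Theorem 8).
- With travel $L\ge1$, the best maximum variance is $\Theta(\kappa^2/n)\,e^{\Theta(\kappa/L)}$, and we identify the exact exponent for each fixed $L$ (Theorem 9). Keeping the optimal order at all times takes travel $\Theta(\ln^2 n/\ln\ln n)$, in place of $O(\sqrt n)$ (Corollary 10).

Section II formulates the problem. Section III gives the algorithm, and Section IV illustrates it. Section V contains the analysis, and Section VI concludes.

## II. Problem Description

### A. Multi-fidelity Sensing Model

We use the model of [1] on the floor $D=[-1,1]^2$. The fields $h^1,\dots,h^M$ are independent GPs with constant means and covariances $v_m^2\exp(-|x-x'|^2/2l_m^2)$. Put $f^m=h^1+\dots+h^m$ and $f=f^M$. Sample $t$, taken at $x_t\in D$ with fidelity $m_t$, is
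$$y_t=f^{m_t}(x_t)+\epsilon_t,\qquad \epsilon_t\sim N(0,s_{m_t}^2),$$
with independent noise. All $v_m,l_m,s_m$ are positive and known. Constants $c,C>0$ depend only on them and may change from line to line.

A *design* is a sequence of pairs $(x_t,m_t)$. Given $n$ samples, $f$ is Gaussian with mean $\mu_n$ and variance
$$\sigma_n^2(x)=\min_{w\in\mathbb R^n}\operatorname{Var}\Big(f(x)-\sum_t w_ty_t\Big).\tag{1}$$
For adaptive sampling, the right side is evaluated with the realized design held fixed.

### B. Objective of the Search Algorithm

A location is a *target* if $f(x)>\mathtt{th}$ and is *empty* otherwise. Its *gap* is $\Delta(x)=|f(x)-\mathtt{th}|$. A *policy* chooses samples using past data and independent randomness. After each sample it labels every location as target, empty or uncertain, and it may revise labels. Its *resolution* is
$$\rho_n=\sup\{\Delta(x): x\text{ is uncertain or mislabeled after } n\text{ samples}\},$$
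with $\sup\emptyset=0$.

The *travel* is $\Lambda_n=\sum_{t<n}|x_{t+1}-x_t|$, and $n$ samples take time $n+\Lambda_n$. We do not charge for altitude changes. This strengthens the lower bounds, and our algorithm makes no such changes. Let $\tau(\Delta)$ be the time from which on all locations with gap greater than $\Delta$ are labeled correctly. We seek the best bounds on $\rho_n$ and $\tau(\Delta)$ subject to $\Lambda_\infty<\infty$. Unlike the pointwise expected time in [1], these criteria concern all locations at once.

## III. Finite-Travel Search Algorithm

Finite-Travel Search (FTS) takes an interior point $b$ of $D$, a tolerance $\delta\in(0,1/2)$, and radii $r_j\in(0,1]$ with $b+r_j[-\frac12,\frac12]^2\subset D$. Epoch $j\geq1$ consists of
$$n_j=\lceil\exp(\exp\sqrt j\,)\rceil$$
samples at fidelity $M$. Write $\kappa_j=\kappa(n_j)$ and $\bar n_j=n_1+\dots+n_j$.

### A. Sampling and Path Planning

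*1) Sampling region.* Let $\mathcal C$ be the Cantor set obtained from $[-\frac12,\frac12]$ by repeatedly keeping the first and last eighth of each interval. Epoch $j$ samples in $K_j=b+r_j(\mathcal C\times\mathcal C)$.

*2) Sampling point selection.* Let $\Pi_k$ be the real bivariate polynomials of total degree at most $k$, let $N=\dim\Pi_k$, and let $\|\cdot\|_K$ be the supremum norm on $K$. Suppose no nonzero $p\in\Pi_k$ vanishes on the compact set $K$. The Kiefer–Wolfowitz theorem [12] gives a probability measure $\pi$ on at most $N^2$ points of $K$ such that
$$\|p\|_K^2\le N\int p^2\,d\pi\qquad(p\in\Pi_k).\tag{2}$$
The *standard $n$-sample design on $K$* uses the degree
$$k=\bar k(n)=\big\lceil\kappa(n)\big(1+(\ln\ln n)^{-1/2}\big)\big\rceil .$$
It samples each atom $a$ of $\pi$ at least $\lceil n\pi(a)/2\rceil$ times, which is possible when $n\ge2N^2$. Epoch $j$ uses the standard $n_j$-sample design on $K_j$. In the finitely many epochs where $n_j$ is too small, the vehicle samples at $b$.

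*3) Path planning.* The vehicle visits the atoms in their order along a closed curve through $b$ of length at most $10r_j$, constructed in Lemma 2.

### B. Classification

Let $\bar\sigma_j=\max_D\sigma_{\bar n_j}$ and
$$\beta_j=\mathbb E\|f-\mu_{\bar n_j}\|_D+\bar\sigma_j\sqrt{2\ln(2^j/\delta)} .$$
At the end of epoch $j$, an uncertain location is labeled target if $\mu_{\bar n_j}(x)-\beta_j>\mathtt{th}$, and empty if $\mu_{\bar n_j}(x)+\beta_j<\mathtt{th}$. These labels are final. This is the rule of [1] with a simultaneous confidence band.

## IV. An Illustrative Example

Consider first a lawnmower route with $k$ straight legs. A product of $k$ affine functions vanishes on it. By Lemma 4, the maximum variance stays bounded away from zero however many samples are taken on the route.

Now take $b=0$, a budget $L\le1$, and
$$r_j=\frac{L}{40\,j\ln^2(j+1)}.\tag{3}$$
Since $\sum_j 1/(j\ln^2(j+1))<4$, FTS travels less than $L$ in total. With probability at least $1-\delta$, it nevertheless attains $\rho_n\le n^{-1/2}(\ln\ln n)^{(2+o(1))\kappa(n)}$ on the whole floor.

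Informally, extrapolating from a patch of size $r$ multiplies the error by about $r^{-\kappa}$. A new tour is due whenever $\ln n$ has grown by about $\kappa$, which happens on the order of $(\ln\ln n)^2$ times up to sample $n$. The sizes of these tours must be summable. The analysis shows that no policy escapes this constraint.

## V. Analysis of FTS

### A. Analysis of the Classification Rule

**Lemma 1 (*Simultaneous accuracy*).** With probability at least $1-\delta$, FTS never mislabels a location, and $\rho_n\le2\beta_j$ for all $j$ and all $n\ge\bar n_j$. Moreover, for every $S\ge\bar\sigma_j$,
$$\beta_j\le CS\sqrt{\ln(2+1/S)+j+\ln(1/\delta)} .$$

*Proof.* The design is deterministic, so $e_j=f-\mu_{\bar n_j}$ is a centered GP. The Borell–TIS inequality [13] states that $\mathbb P(\|e_j\|_D>\mathbb E\|e_j\|_D+u)\le e^{-u^2/2\bar\sigma_j^2}$. Hence, with probability at least $1-\delta$, we have $\|e_j\|_D\le\beta_j$ for all $j$. This gives the first claim.

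Conditioning reduces the variance of increments, so the canonical metric of $e_j$ is at most $\min(2S,C|x-x'|)$. Dudley's entropy bound [13] gives
$$\mathbb E\|e_j\|_D\le S+C\int_0^{2S}\sqrt{\ln(1+C/u)}\,du\le CS\sqrt{\ln(2+1/S)}.\qquad\blacksquare$$

### B. Analysis of the Sampling Planner

For nonempty compact $K\subset D$, define
$$B_k(K)=\sup\{\|p\|_D:p\in\Pi_k,\ \|p\|_K\le1\},\qquad V(K)=\sup_{k\ge1}\frac{\ln B_k(K)}k .$$
Both may be infinite. Since $B_k$ is nondecreasing in $k$ and $B_{ik}\ge B_k^i$, the last supremum is also a limit. Allowing complex coefficients does not change $B_k$: multiply by a phase and take the real part.

Let $T_J$ be the Chebyshev polynomial of degree $J$. Bernstein's lemma [14] states that a univariate polynomial $q$ of degree at most $k$ with $\|q\|_{[-1,1]}\le1$ satisfies $|q(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^k$. In particular,
$$|q(\zeta)|\le e^{k|\zeta|}\ \ (\zeta\in\mathbb C),\qquad \|q\|_{[-1-u,1+u]}\le e^{k\sqrt{2u}}\ \ (u\geq0).\tag{4}$$
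Put $E_J=T_J^{-1}(\mathcal C)$ and $Q_J=E_J\times E_J$, so that $Q_1=\mathcal C\times\mathcal C$.

**Lemma 2 (*Short routes that control polynomials*).**

(i) $Q_J$ lies on a closed curve in $D$ through the origin of length at most $27J$. For $J=1$, the curve can be taken in $[-\frac12,\frac12]^2$ with length at most $10$.

(ii) If $\deg p\le k$ and $\|p\|_{Q_J}\le1$, then $|p|\le e^{16k/J}$ on $D$ and on the complex polydisc $|\zeta_1|,|\zeta_2|\le1/J$. Thus $V(Q_J)\le16/J$.

(iii) If $0<r\le1$ and $b+rQ_1\subset D$, then $V(b+rQ_1)\le16+\ln(2/r)$.

*Proof.* (i) Join the center of each square in the construction of $Q_1$ to the centers of its four children. This tree has length $\sum_{i\ge0}4^{i+1}\frac{7\sqrt2}{16}8^{-i}<5$. Depth-first traversals of its finite truncations are closed curves of length less than $10$. By Arzelà–Ascoli, a subsequence converges to a closed curve containing $Q_1$.

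On $[-\frac12,\frac12]$, the $J$ inverse branches of $T_J$ are
$$u\mapsto\cos\frac{i\pi+\arccos((-1)^iu)}J,\qquad0\le i<J,$$
and each is $2/J$-Lipschitz. So $Q_J$ lies on $J^2$ closed curves, each of length at most $20/J$. Their base points form a $J\times J$ product grid. A lawnmower path through this grid, joined to the origin at both ends, adds length at most $2J+5$.

(ii) Let $\nu$ be the uniform Cantor measure on $\mathcal C$, and let $U(\zeta)=\int\ln|\zeta-u|\,d\nu(u)$. A disc of radius $\varepsilon\leq1$ has mass at most $2\varepsilon^{1/3}$, so $U\ge-\int_0^12\varepsilon^{-2/3}d\varepsilon=-6$. Also, $U$ is harmonic off $\mathcal C$, satisfies $U(\zeta)\le\ln(|\zeta|+\frac12)$, and equals $\ln|\zeta|+o(1)$ at infinity.

Let $q$ be univariate with $\deg q\le k$ and $\|q\|_{E_J}\le1$. The function
$$\ln|q|-\frac kJ\,(U\circ T_J+6)$$
is subharmonic off $E_J$, is bounded above at infinity, and has upper limit at most $0$ at $E_J$. By the maximum principle it is nonpositive. Hence $|q(\zeta)|\le e^{8k/J}$ whenever $|T_J(\zeta)|\le e$. This condition holds on $[-1,1]$ and, by (4), for $|\zeta|\le1/J$. Apply the bound in each variable in turn.

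(iii) Let $p\in\Pi_k$ with $\|p\|_{b+rQ_1}\le1$, and let $x\in D$. By (ii), the polynomial $\zeta\mapsto p(b+\zeta r(x-b)/2)$ is bounded by $e^{16k}$ on the unit disc. Its degree is at most $k$, so it is bounded by $e^{16k}(2/r)^k$ at $\zeta=2/r$. ∎

The next two lemmas turn polynomial inequalities into variance bounds.

**Lemma 3 (*Uncertainty reduction*).** For $n\ge C$ and compact $K\subset D$ with $B=B_{\bar k(n)}(K)<\infty$, the standard design on $K$ satisfies
$$\max_D\sigma_n^2\le C\kappa(n)^2B^2/n .$$

*Proof.* Put $k=\bar k(n)$ and fix $x\in D$. By (2), $p(x)^2\le(2NB^2/n)\sum_tp(x_t)^2$ for $p\in\Pi_k$. By Riesz representation, there are weights $w_t$ with
$$p(x)=\sum_tw_tp(x_t)\ \ (p\in\Pi_k),\qquad\sum_tw_t^2\le\frac{2NB^2}n,\qquad\sum_t|w_t|\le\sqrt{2N}\,B .$$

An $i$-th directional derivative of $h^m$ has variance $v_m^2(2i-1)!!\,l_m^{-2i}\le C^ii!$. By the integral remainder formula and Minkowski's inequality, the degree-$k$ Taylor remainder of $f$ at the origin has variance at most $C^{k+1}/(k+1)!\le(C/k)^k$ on $D$. This is at most $1/n$ for large $n$. Indeed, with $\omega=\ln\ln n$,
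$$k\ln(k/C)\ge\kappa(n)(1+\omega^{-1/2})(\omega-\ln\omega-\ln C)\ge\ln n .$$
The Taylor polynomial cancels in $f(x)-\sum_tw_ty_t$. So (1) gives
$$\sigma_n^2(x)\le s_M^2\sum_tw_t^2+\frac1n\Big(1+\sum_t|w_t|\Big)^2\le\frac{CNB^2}n .$$
Finally, $N\le C\kappa(n)^2$. ∎

**Lemma 4 (*Residual uncertainty*).** For every design, every $k\ge1$, every $p\in\Pi_k$ with $\|p\|_D\le1$, and every $x\in D$,
$$\sigma_n^2(x)\ge\frac{c\,p(x)^2}{(Ck)^k+\sum_{t\le n}p(x_t)^2}.$$
For large $n$ and $k\le\kappa(n)$, the term $(Ck)^k$ may be replaced by $(\ln n)^k$.

*Proof.* Let $w$ attain (1). Let $\sum'$ range over the samples of fidelity $M$, and put $\ell g=g(x)-\sum'w_tg(x_t)$. The covariance of $h^M$ is $\sum_\alpha\phi_\alpha(x)\phi_\alpha(x')$, where
$$\phi_\alpha(x)=v_Me^{-|x|^2/2l_M^2}\,\frac{x^\alpha}{l_M^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^2 .$$
By independence,
$$\sigma_n^2(x)\ge\sum_\alpha(\ell\phi_\alpha)^2+s_M^2{\sum}'w_t^2 .$$
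Write $g=e^{-|\cdot|^2/2l_M^2}p=\sum_\alpha\gamma_\alpha\phi_\alpha$. By (4) and Cauchy's estimate, the coefficients of $p$ are at most $e^{2k}$ in modulus. Since $\alpha!\le k^k$ for $|\alpha|\le k$, we get $\sum_\alpha\gamma_\alpha^2\le(Ck)^k$.

Now $g(x)=\sum_\alpha\gamma_\alpha\,\ell\phi_\alpha+\sum'w_tg(x_t)$, so Cauchy–Schwarz gives
$$g(x)^2\le\sigma_n^2(x)\Big((Ck)^k+s_M^{-2}{\sum}'g(x_t)^2\Big).$$
On $D$ we have $c|p|\le|g|\le|p|$, which proves the bound. The last claim holds because $C\kappa(n)\le\ln n$ for large $n$. ∎

### C. Analysis of the Classification Time

For large $j$, the epoch sizes satisfy
$$n_{j+1}\le n_je^{\kappa_j},\qquad n_{j-i}\le n_je^{-i\kappa_j/4}\quad(0\le i\le\sqrt j).\tag{5}$$
To see this, note that $\kappa_j\sim e^{\sqrt j}/\sqrt j$ and $e^{\sqrt{j+1}}-e^{\sqrt j}\sim\kappa_j/2$. In the stated range of $i$,
$$e^{\sqrt j}-e^{\sqrt{j-i}}\ge e^{\sqrt j}\big(1-e^{-i/(2\sqrt j)}\big)\ge\tfrac38\,i\,e^{\sqrt j}/\sqrt j .$$
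The slack absorbs the rounding in $n_j$.

The following lemma is deterministic, so it applies to every realization of an adaptive policy.

**Lemma 5 (*Uncertainty under finite travel*).** Suppose $\Lambda_\infty<\infty$, and let $x_\infty=\lim x_t$. There is a summable positive sequence $(d_j)$ with the following property. For each $\eta\in(0,1)$ and all large $j$,
$$\sigma_{n_j}(x)\ge n_j^{-1/2}\Big(\frac{\eta}{12d_j}\Big)^{\kappa_j}\qquad\text{for all }x\in D\text{ with }|x-x_\infty|\ge\eta .$$

*Proof.* Let $a_j=\Lambda_{n_j}-\Lambda_{n_{j-1}}$ for $j\ge2$, and $a_j=0$ otherwise. Define
$$d_j=j^{-2}+\sum_{i\ge0}e^{-i/8}(a_{j-i}+\dots+a_j).$$
Then $\sum_jd_j\le2+\Lambda_\infty\sum_i(i+1)e^{-i/8}<\infty$.

Take $j$ so large that $|x_{n_j}-x_\infty|\le\eta/2$. Let $u$ be the unit vector from $x_{n_j}$ toward $x$, and set
$$k=\lfloor(1-j^{-1/4})\kappa_j\rfloor,\qquad p(x')=\big(\langle u,x'-x_{n_j}\rangle/3\big)^k .$$
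Then $\|p\|_D\le1$ and $p(x)\ge(\eta/6)^k$. Put $I=\lfloor\sqrt j\rfloor$. We split the denominator in Lemma 4 into $I+2$ parts and bound each by $n_jd_j^{2k}$, for large $j$.

- *Recent samples.* Fix $0\le i<I$. For $n_{j-i-1}<t\le n_{j-i}$, we have $|x_t-x_{n_j}|\le a_{j-i}+\dots+a_j\le e^{i/8}d_j$. By (5), these samples contribute at most $n_je^{-i\kappa_j/4}e^{ik/4}d_j^{2k}\le n_jd_j^{2k}$.
- *Old samples.* Those with $t\le n_{j-I}$ contribute at most $n_je^{-Ik/4}\le n_jj^{-4k}\le n_jd_j^{2k}$.
- *The prior term.* Since $\ln\ln n_j\ge\sqrt j$, we have $k(\ln\ln n_j+4\ln j)\le\kappa_j\ln\ln n_j=\ln n_j$. Thus $(\ln n_j)^k\le n_jj^{-4k}\le n_jd_j^{2k}$.

Therefore
$$n_j\sigma_{n_j}^2(x)\ge\frac c{I+2}\Big(\frac{\eta}{6d_j}\Big)^{2k}.$$
Now $(\eta/6)^k\ge(\eta/6)^{\kappa_j}$. Since $d_j\ge j^{-2}$, also $d_j^{-k}\ge d_j^{-\kappa_j}j^{-2(\kappa_j-k)}=d_j^{-\kappa_j}e^{-o(\kappa_j)}$. As $I+2=e^{o(\kappa_j)}$, the claim follows. ∎

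We can now prove the main result.

**Theorem 6 (*Integral test for finite travel*).** Let $R:[16,\infty)\to[1,\infty)$ be nondecreasing, and put
$$\mathcal I(R)=\int_{16}^\infty\frac{dn}{n\,\kappa(n)\,R(n)} .$$

(i) Suppose $\mathcal I(R)<\infty$. For every $L>0$ and $\delta\in(0,1/2)$, there are radii for which FTS travels at most $L$ in total and has the following property. With probability at least $1-\delta$, it never mislabels a location, and
$$\rho_n\le R(n)^{\kappa(n)}/\sqrt n\tag{6}$$
for all $n$ beyond a deterministic index.

(ii) Suppose $\mathcal I(R)=\infty$. For every policy, (6) fails for infinitely many $n$, almost surely on the event
$$\mathcal A=\{\Lambda_\infty<\infty,\ \min_Df<\mathtt{th}<\max_Df\}.$$

*Proof.* Put $R_j=R(n_j)$. An antiderivative of $1/(n\kappa(n))$ is $\frac12(\ln\ln n)^2$, so its integral over $[n_j,n_{j+1}]$ tends to $\frac12$. By monotonicity, $\mathcal I(R)<\infty$ if and only if $\sum_j1/R_j<\infty$.

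(i) Take
$$r_j=\varepsilon\Big(j^{-2}+R_j^{-1}\Big(\sum_{i\ge j}R_i^{-1}\Big)^{-1/2}\Big).$$
This sequence is summable, by telescoping the square roots of the tails. For small $\varepsilon$ it is admissible and $10\sum_jr_j\le L$. The rest of the argument uses only that
$$r_jR_j\to\infty,\qquad\ln(1/r_j)=O(\ln j).\tag{7}$$
Earlier epochs can only reduce the variance. So Lemmas 2(iii) and 3 give
$$\bar\sigma_j\le C\kappa_jn_j^{-1/2}(2e^{16}/r_j)^{\bar k(n_j)} .$$
Since $\bar k(n_j)=\kappa_j(1+O(j^{-1/4}))$, (7) shows that $\bar\sigma_j\le S_j:=n_j^{-1/2}(C/r_j)^{\kappa_j}$ for large $j$, with $C\geq1$. Lemma 1 then gives $\beta_j\le S_je^{o(\kappa_j)}$.

For $\bar n_j\le n<\bar n_{j+1}$, (5) gives $n_j\le n\le(j+1)n_{j+1}\le n_je^{2\kappa_j}$. On the event of Lemma 1, for large $j$,
$$\sqrt n\,\rho_n\le(C/r_j)^{\kappa_j}\le R_j^{\kappa_j}\le R(n)^{\kappa(n)} .$$

(ii) Fix points $a,a'\in D$ with rational coordinates. After $n_j$ samples, let $\lambda_j$ be the infimum of the rational $\lambda\in[0,1]$ for which $a+\lambda(a'-a)$ is labeled target. Set $\lambda_j=1$ if there is none. The point $\xi_j=a+\lambda_j(a'-a)$ is a measurable function of the history.

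Given the history, $f(\xi_j)$ is Gaussian with variance $\sigma_{n_j}^2(\xi_j)>0$. Hence
$$\mathbb P\big(\Delta(\xi_j)\le j^{-2}\sigma_{n_j}(\xi_j)\big)\le j^{-2}.$$
By Borel–Cantelli, almost surely and for all rational pairs $a,a'$,
$$\Delta(\xi_j)>j^{-2}\sigma_{n_j}(\xi_j)\quad\text{for all large }j.\tag{8}$$

On $\mathcal A$, choose a rational pair with $f(a)<\mathtt{th}<f(a')$ whose segment avoids $x_\infty$. Let $\eta\in(0,1)$ be at most its distance from $x_\infty$. We claim that $\rho_{n_j}\ge\Delta(\xi_j)$.

If $f(\xi_j)<\mathtt{th}$, then $\lambda_j<1$, so $\xi_j$ is a limit of points labeled target. If $f(\xi_j)>\mathtt{th}$, then $\lambda_j>0$, so $\xi_j$ is a limit of points not labeled target. In both cases the claim follows from continuity of $f$.

Combining the claim with (8) and Lemma 5 gives
$$\sqrt{n_j}\,\rho_{n_j}\ge\big(\eta/(24d_j)\big)^{\kappa_j}\quad\text{for all large }j .$$
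Since $\sum_jd_j<\infty$ and $\sum_j1/R_j=\infty$, we have $\eta/(24d_j)>R_j$ infinitely often. ∎

For example, if $R(n)=(\ln\ln n)^2(\ln\ln\ln n)^\gamma$ for large $n$, then (6) is attainable exactly when $\gamma>1$.

**Corollary 7 (*Classification time under finite travel*).** Let $\psi(n)=\kappa(n)\ln\ln\ln n$. For every policy,
$$\limsup_{\Delta\to0}\frac{\ln(\Delta^2\tau(\Delta))}{\psi(1/\Delta)}\ge8\quad\text{almost surely on }\mathcal A .$$
For FTS with the radii (3), this upper limit is at most $8$ with probability at least $1-\delta$.

*Proof.* If $n=\Delta^{-2+o(1)}$, then $\psi(n)\sim2\psi(1/\Delta)$. Apply Theorem 6(ii) with $R(n)=(\ln\ln n)^2$. For infinitely many $n$, we have $\rho_n>\Delta_n:=n^{-1/2}e^{2\psi(n)}$. For these $n$, $\tau(\Delta_n)\ge n=\Delta_n^{-2}e^{4\psi(n)}$, which gives the lower bound.

The radii (3) satisfy (7) for the example above with $\gamma=3$. Thus $\rho_n\le n^{-1/2}e^{(2+o(1))\psi(n)}$. For fixed $\varepsilon>0$ and small $\Delta$, this is below $\Delta$ for all $n\ge\Delta^{-2}e^{(8+\varepsilon)\psi(1/\Delta)}$. Travel adds at most $L$ to the time. ∎

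**Remark 1 (*Comparison with unrestricted travel*).** The overhead is smaller than every power of $1/\Delta$ and larger than every power of $\ln(1/\Delta)$. So a policy with $\tau(\Delta)=\tilde O(\Delta^{-2})$ must almost surely travel infinitely far whenever $f$ crosses the threshold. The lower fidelities cannot prevent this.

### D. Analysis for a Known Number of Samples

Let $W(n,K)$ be the infimum of $\max_D\sigma_n^2$ over designs with all locations in $K$. Let $W^*(n,L)$ be the infimum over designs with $\Lambda_n\le L$. All fidelities are allowed. Lower bounds on these quantities also hold for every realization of an adaptive policy.

A set is *pluripolar* if some plurisubharmonic function on $\mathbb C^2$, not identically $-\infty$, equals $-\infty$ on it. Siciak's extremal function $V_K(\zeta)$ is the supremum of $k^{-1}\ln|p(\zeta)|$ over $k\geq1$ and complex polynomials with $\deg p\le k$ and $\|p\|_K\le1$. It is locally bounded if and only if $K$ is not pluripolar [15, Ch. 5]. In our notation, $V(K)=\sup_DV_K$.

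**Theorem 8 (*Exponent of a fixed route*).** For every nonempty compact $K\subset D$,
$$\lim_{n\to\infty}\frac{\ln(nW(n,K))}{\kappa(n)}=2V(K).$$
The limit is finite if and only if $K$ is not pluripolar in $\mathbb C^2$.

*Proof.* Lemma 3 gives the upper bound. For the lower bound, fix $\theta\in(0,1)$ and let $k=\lfloor\theta\kappa(n)\rfloor$, so that $(\ln n)^k\le n^\theta$. For a design with location set $X$, optimizing Lemma 4 over $p$ gives
$$n\max_D\sigma_n^2\ge c\min\{n^{1-\theta},B_k(X)^2\}.\tag{9}$$
Use $B_k(X)\ge B_k(K)$ and $\ln n/\kappa(n)\to\infty$, and then let $\theta\to1$. The last assertion follows from the criterion above, because $V_K\le V(K)+V_D$ and $V_D$ is locally bounded by (4). ∎

Let $\Phi(L)$ be the infimum of $V(\Gamma)$ over curves $\Gamma\subset D$ of length at most $L$. By Lemma 2, it is finite for every $L>0$.

**Theorem 9 (*Travel–sampling trade-off*).** Write $\kappa=\kappa(n)$.

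(i) For all $n\ge C$ and $L\ge1$,
$$c\,\frac{\kappa^2}n\,e^{c\kappa/L}\le W^*(n,L)\le C\,\frac{\kappa^2}n\,e^{C\kappa/L}.$$

(ii) For every fixed $L>0$, $\ \lim_{n\to\infty}\kappa^{-1}\ln(nW^*(n,L))=2\Phi(L)$.

Thus $\Phi(L)=\Theta(1/L)$ for $L\geq1$, and tailoring the route to $n$ does not improve the exponent.

*Proof.* (i) For the upper bound, apply Lemmas 2 and 3 to $Q_{\lfloor L/27\rfloor}$ if $L\ge27$, and to $\frac1{10}Q_1$ otherwise. Order the samples along the curve.

For the lower bound we prove slightly more. If $0\le n'<n$ and the path through $x_{n'+1},\dots,x_n$ has length at most $L$, then
$$\max_D\sigma_n^2\ge\frac{c\kappa^2}{n'+ne^{-c\kappa/L}}.\tag{10}$$
We use needle polynomials, as in [16]. Let $r=1/(2L)$, choose an odd $J\in[\kappa/10,\kappa/8]$, and put
$$\phi(u)=\pm\frac{2T_J(u/2)}{Ju},\qquad\chi(y)=\frac{T_J(1+(r^2-|y|^2)/4)}{T_J(1+r^2/4)},$$
with the sign chosen so that $\phi(0)=1$.

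Since $\phi(2\sin\theta)=\sin(J\theta)/(J\sin\theta)$, we have $|\phi(u)|\le\min(1,2/(J|u|))$ on $[-2,2]$. Hence $\int_{-2}^2\phi^2\le8/J$. On $[-2,2]^2$ we have $|\chi|\le1$. If also $|y|\ge r$, then $|\chi(y)|\le2e^{-Jr/2}$, because $1+r^2/4\ge\cosh(r/2)$.

For $a\in D$, define $p_a(a+y)=\chi(y)\phi(y_1)\phi(y_2)$. Then $\deg p_a\le4J$ and $\|p_a\|_D=p_a(a)=1$. The $r$-neighborhood of the path has area at most $2rL+\pi r^2<2$. Its complement $G$ in $D$ therefore has area greater than $2$, and
$$\int_G\sum_tp_a(x_t)^2\,da\le\frac{64}{J^2}\big(n'+4ne^{-Jr}\big).$$
So for some $a\in G$, the sum is at most half the right side. Also $(\ln n)^{4J}\le\sqrt n\le ne^{-Jr}/J^2$ for large $n$. Lemma 4 at $x=a$ now gives (10).

(ii) Theorem 8 gives the upper bound. By (9), it remains to show that
$$\ln B_k(X)\ge k\Phi(L)-O(\sqrt k),\tag{11}$$
uniformly over finite sets $X$ on curves in $D$ of length at most $L$. Implied constants may depend on $L$.

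We lower the degree of an extremal polynomial by Demailly's method [17]. The Ohsawa–Takegoshi theorem [18], applied once in each variable, gives the following statement. If $\varphi$ is plurisubharmonic on $\mathbb C^2$ and $\varphi(a)>-\infty$, there is an entire function $p$ with
$$|p(a)|^2=e^{\varphi(a)},\qquad\int_{\mathbb C^2}\frac{|p|^2e^{-\varphi}}{(1+|\zeta-a|^2)^4}\le C,\tag{12}$$
where $C$ is absolute.

We may assume $B_k(X)<\infty$. Choose $N$ points $F\subset X$ maximizing the modulus of the Vandermonde determinant of $\Pi_k$. Their Lagrange polynomials are bounded by $1$ on $X$. So $\|p\|_X\le N\|p\|_F$ whenever $\deg p\le k$.

Let $K=\bigcup_{b\in F}(b+k^{-4}Q_k)$. By Lemma 2(i), $K$ lies on a curve in $(1+k^{-4})D$ of length at most $L+27Nk^{-3}=L+O(1/k)$. Hence $V(K/\lambda)\ge\Phi(L)$ for some $\lambda=1+O(1/k)$. It follows that there are a point $a\in\lambda D$, an integer $d\geq1$, and $P\in\Pi_d$ such that $u=d^{-1}\ln|P|$ satisfies
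$$u\le0\ \text{on }K,\qquad u(a)\ge\Phi(L)-1/k .$$
By Lemma 2(ii), $u\le16/k$ on the polydisc of radius $k^{-5}$ about each $b\in F$.

Apply (12) with $\varphi=2(k-1)u$. Since $u(\zeta)-\ln(1+|\zeta|)$ is bounded above, $\int|p|^2(1+|\zeta|)^{-2k-6}<\infty$. The homogeneous parts of $p$ are orthogonal for this weight, so $p$ is a polynomial of degree at most $k$.

The sub-mean inequality on the polydiscs gives $\|p\|_F\le Ck^{10}$, and so $\|p\|_X\le Ck^{12}$. By (4),
$$\|p\|_D\ge e^{-O(\sqrt k)}|p(a)|\ge e^{k\Phi(L)-O(\sqrt k)} .$$
This proves (11). ∎

By part (i), the optimal order $\kappa^2/n$ at one prescribed $n$ requires travel $\Theta(\kappa)$. Maintaining that order costs one more logarithm.

**Corollary 10 (*Travel for order-optimal variance at all times*).** Some infinite design has $\max_D\sigma_n^2=O(\kappa(n)^2/n)$ and $\Lambda_n=O(\kappa(n)\ln n)$. Every design with the first property has $\Lambda_n=\Omega(\kappa(n)\ln n)$.

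*Proof.* For the first claim, concatenate the designs of Theorem 9(i) with $2^i$ samples and $L=\kappa(2^i)$, for all large $i$. Each junction adds travel at most $3$.

Conversely, suppose $\max_D\sigma_n^2\le C_1\kappa(n)^2/n$ for large $n$. Choose an integer $H\ge\max(2,2C_1/c)$, with $c$ as in (10). Apply (10) with $n=H^i$, $n'=H^{i-1}$ and $L=\max(1,\Lambda_n-\Lambda_{n'})$. It gives $e^{-c\kappa(n)/L}\ge1/H$. So $\Lambda_n-\Lambda_{n'}\ge c\kappa(n)/\ln H$ for large $i$. Sum over $i$. ∎

## VI. Conclusions and Future Directions

In the multi-fidelity squared exponential model, any positive travel budget suffices to refine the occupancy map indefinitely, and an integral test gives the price in time. For a known number of samples, the price is governed by the extremal function of the route.

These results are asymptotic, and FTS relies on exact positioning and an exactly analytic field. They describe what the model permits, and in view of [7] they can also be read as a warning about the model. We have not determined the minimizers of $\Phi$, or whether $L\Phi(L)$ converges. The effect of localization error and of a minimum turning radius also remains open.
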